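\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{sp}}}

\begin{document}

\title[A short proof of a CLT for panels]{A short proof of the central limit theorem for large panels with cross-sectional and temporal dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of Hidalgo and Schafgans' central limit theorem for the fixed effect estimator in large panels with possibly strong cross-sectional dependence and heterogeneous temporal dependence. The score is a bilinear form in two independent arrays of iid innovations, and we show that its matrix has spectral norm $O(T^{-1/2}\log T)$ whatever the number of individuals. Normality then follows by conditioning on the regressors, without any cross-sectional limit theorem or martingale approximation. We also make explicit some covariance properties that the original proof uses but its statement omits, and we show by example that the theorem is false without them.
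\end{abstract}

\maketitle

\section{\textbf{INTRODUCTION}}

In a panel with many individuals, $n$, and many periods, $T$, the errors and regressors are seldom independent in either dimension. Phillips and Moon (1999) developed a joint limit theory for independent individuals, and Hidalgo and Schafgans (2017) allowed strong dependence across individuals when the errors have no temporal dependence. Theorem 1 of Hidalgo and Schafgans (2021), henceforth HS, covers both types of dependence. It states that the estimator of the slope parameters in a model with individual and time effects is $(nT)^{1/2}$-consistent and asymptotically normal, and it underlies their cluster and bootstrap inference.\footnote{All references to statements and equations of HS are to the version of June 2020, arXiv:2006.14409.}

The proof in HS, the only one we know of, has several layers. A second-order Beveridge--Nelson decomposition, in the manner of Phillips and Solo (1992), splits the product of regressor and error into six terms. Three are negligible. The others are handled by the cross-sectional limit theorem of Hidalgo and Schafgans (2017), the joint limit theorem of Phillips and Moon (1999), a truncation of the lags and Bernstein's lemma. The frequency domain form of the estimator receives a further argument, based on approximations to discrete Fourier transforms and on cumulant bounds.

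Our aim is to replace these steps by one inequality. Given the regressors, the score is a weighted sum of iid variables. It is close to normal if the weights are individually small and their sum of squares is nearly constant. Both requirements are controlled by the spectral norm of a single matrix, and stationarity in time makes that norm $O(T^{-1/2}\log T)$ uniformly in $n$. The cross-section enters only through a bound on second moments. In particular, we never need to know whether the cross-sectional sums are themselves close to normal.

The general tools are not new. That a quadratic form is nearly normal when its spectral norm is small relative to its Euclidean norm is classical; see Rotar' (1973) and de Jong (1987). Bhansali, Giraitis and Kokoszka (2007) and Giraitis and Koul (2013) combined this criterion with Fourier methods for a single linear time series. Tian, Liu, Shi and Ding (2026, Lemma S14) give a version for bilinear forms close to the one we use, and writing a regression score as a weighted sum of error innovations is familiar from Robinson and Hidalgo (1997). What we add is the bound that is uniform in $n$, and the resulting proof of the panel theorem. The two standard lemmas that we need take a few lines each and are proved in full.

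One point about the statement must be made at the outset. Read literally, Conditions $C1$--$C3$ of HS do not imply their Theorem 1. To dispose of the time effects, their proof uses two properties of the cross-sectional means which it treats as available under those conditions. Neither follows from them, and the conclusion can fail if either is dropped. We list the two properties, in a weaker form, as Condition $M$. We thus obtain the full conclusion of HS, with no restriction on the relative size of $n$ and $T$ and no hypothesis beyond those on which their own proof relies. Several of their stated conditions turn out to be unnecessary.

Section 2 sets out the conditions and the results. Section 3, which is not needed for the proof, contains the counterexamples, and Section 4 concludes. Appendix A proves the results, using the two lemmas of Appendix B.

\section{\textbf{REGULARITY CONDITIONS AND MAIN RESULTS}}

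The model is
\begin{equation}
y_{pt}=\beta'x_{pt}+\nu_p+\alpha_t+u_{pt},\qquad p=1,\dots,n,\quad t=1,\dots,T,
\end{equation}
with $k$ regressors $x_{pt}$, individual effects $\nu_p$ and time effects $\alpha_t$. For any array $\varsigma_{pt}$, let $\bar\varsigma_{\cdot t}$, $\bar\varsigma_{p\cdot}$ and $\bar\varsigma_{\cdot\cdot}$ be its averages over $p$, over $t$ and over both, and put $\tilde\varsigma_{pt}=\varsigma_{pt}-\bar\varsigma_{\cdot t}-\bar\varsigma_{p\cdot}+\bar\varsigma_{\cdot\cdot}$. The fixed effect estimator $\hat\beta$ is the least squares coefficient of $\tilde y_{pt}$ on $\tilde x_{pt}$, so that
\begin{equation}\label{est}
(nT)^{1/2}(\hat\beta-\beta)=\tilde\Sigma_x^{-1}\tilde S,\qquad
\tilde\Sigma_x=\frac1{nT}\sum_{p,t}\tilde x_{pt}\tilde x_{pt}',\qquad
\tilde S=\frac1{(nT)^{1/2}}\sum_{p,t}\tilde x_{pt}\tilde u_{pt}.
\end{equation}
The frequency domain estimator $\tilde\beta$ of HS runs the same regression on the discrete Fourier transforms of $\tilde y_{pt}$ and $\tilde x_{pt}$ at the frequencies $2\pi j/T$, $j=1,\dots,T-1$. These transforms vanish at $j=0$, so Parseval's identity gives $\tilde\beta=\hat\beta$.

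Throughout, $\Vert\cdot\Vert$ is the Euclidean (Frobenius) norm of a possibly infinite vector or matrix, $\spn{\cdot}$ is the spectral norm, and a prime denotes transposition without conjugation. Sums over the lags $h$ and $l$ run over $\mathbb Z$, and $C$ is a generic constant that depends on neither $n$ nor $T$.

\begin{description}
\item[Condition $\mathbf{C1}$] \emph{The errors are}
\[
u_{pt}=\sum_{j=0}^\infty d_j(p)\xi_{p,t-j},\qquad \xi_{pt}=\sum_{\ell=1}^\infty a_\ell(p)\varepsilon_{\ell t},
\]
\emph{where $d_j=\sup_p|d_j(p)|$ is summable and $\sup_p\sum_\ell a_\ell(p)^2<\infty$. The $\varepsilon_{\ell t}$, $\ell\ge1$, $t\in\mathbb Z$, are iid with zero mean, unit variance and finite fourth moment.}

\item[Condition $\mathbf{C2}$] \emph{For conformable matrices $c_j(p)$ and $b_\ell(p)$, the regressors are}
\[
x_{pt}=\sum_{j=0}^\infty c_j(p)\chi_{p,t-j},\qquad \chi_{pt}=\sum_{\ell=1}^\infty b_\ell(p)\eta_{\ell t},
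\]
\emph{where $c_j=\sup_p\Vert c_j(p)\Vert$ is summable and $\sup_p\sum_\ell\Vert b_\ell(p)\Vert^2<\infty$. The vectors $\eta_{\ell t}$ are iid with zero mean, identity covariance matrix and finite fourth moments. Moreover, $\Sigma_{x,n}=n^{-1}\sum_{p=1}^nE(x_{pt}x_{pt}')\to\Sigma_x>0$.}

\item[Condition $\mathbf{C3}$] \emph{The arrays $\{u_{pt}\}$ and $\{x_{pt}\}$ are independent and, with $\varphi_u(p,q)=E(\xi_{pt}\xi_{qt})$ and $\varphi_x(p,q)=E(\chi_{pt}\chi_{qt}')$,}
\begin{equation}\label{c3}
\sup_n\frac1n\sum_{p,q=1}^n|\varphi_u(p,q)|\,\Vert\varphi_x(p,q)\Vert<\infty.
\end{equation}
\end{description}

These are weakened versions of the conditions of the same name in HS.\footnote{Standardizing the innovations only changes the loadings. HS place the fourth moments on $\xi_{pt}$ and $\chi_{pt}$. By Jensen's inequality they pass to $a_\ell(p)\varepsilon_{\ell t}=E(\xi_{pt}\mid\varepsilon_{\ell t})$ and likewise to $b_\ell(p)\eta_{\ell t}$, and directions of $\eta_{\ell t}$ that never receive a loading can be discarded.} HS also require $\sum_jj(c_j+d_j)<\infty$, bounds on $\sum_pa_\ell(p)^2$ and $\sum_p\Vert b_\ell(p)\Vert^2$, and summable fourth cumulants. In \eqref{c3} they bound the maximum over $p$ of the sums over $q$, where we bound only the average.

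Because $\xi_{pt}$ and $\chi_{pt}$ are uncorrelated over time, Conditions $C1$ and $C2$ give
\begin{equation}\label{env}
\begin{gathered}
|E(u_{ph}u_{q0})|\le|\varphi_u(p,q)|\,\rho(h),\qquad
\Vert E(x_{ph}x_{q0}')\Vert\le\Vert\varphi_x(p,q)\Vert\,\rho(h),\\
\sum_h\rho(h)<\infty,
\end{gathered}
\end{equation}
with $\rho(h)=\sum_j(d_jd_{j+|h|}+c_jc_{j+|h|})$.

\begin{remark}\label{norm}
HS use $\varphi_u$ and $\varphi_x$ in two senses. In their (2.10) and (A.3) these are the covariances of $\xi_{pt}$ and $\chi_{pt}$, as above. When first introduced, they are the contemporaneous covariances of $u_{pt}$ and $x_{pt}$. In that sense \eqref{env} is the factorization in their (2.10) together with the summability over lags asserted in their (A.5), and it must be counted among the hypotheses (see Example \ref{ex3}). Our proofs use $\varphi_u$ and $\varphi_x$ only through \eqref{c3} and \eqref{env}, so they cover both readings.
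\end{remark}

As in HS, the limit in the following definition is understood to exist:
\begin{equation}
\Phi=\lim_{n\to\infty}\Phi_n,\qquad
\Phi_n=\frac1n\sum_{p,q=1}^n\sum_hE(x_{ph}x_{q0}')E(u_{ph}u_{q0}).
\end{equation}
We put $V=\Sigma_x^{-1}\Phi\Sigma_x^{-1}$, which may be singular. Our last condition concerns the means that are subtracted to remove the time effects.

\begin{description}
\item[Condition $\mathbf{M}$] \emph{As $n\to\infty$,} \textbf{(i)} $E\Vert\bar x_{\cdot t}\Vert^2\to0$ \emph{and} \textbf{(ii)}
\[
\delta_n=n\sum_h\Vert E(\bar x_{\cdot h}\bar x_{\cdot0}')\Vert\sum_l|E(\bar u_{\cdot l}\bar u_{\cdot0})|\to0.
\]
\end{description}

Both parts are used by HS. Part (i) is, for the regressors, the ergodicity in second mean of their Remark 2, which they invoke in their Lemma B.7. As for part (ii), \eqref{env} gives
\[
\delta_n\le\frac C{n^3}\sum_{p,q=1}^n\Vert\varphi_x(p,q)\Vert\sum_{p,q=1}^n|\varphi_u(p,q)|,
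\]
and their proof of Theorem 1 asserts that the right side is $o(1)$; see the display preceding their (A.5), and their (A.7).

Condition $M$ allows strong dependence. Suppose, in the spirit of their Remark 2, that $\varphi_x$ and $\varphi_u$ are $O(|p-q|^{-\varsigma_x})$ and $O(|p-q|^{-\varsigma_u})$, with $\varsigma_x,\varsigma_u\in(0,1)$ and $\varsigma_x+\varsigma_u>1$. Then $E\Vert\bar x_{\cdot t}\Vert^2=O(n^{-\varsigma_x})$ and $\delta_n=O(n^{1-\varsigma_x-\varsigma_u})$.

\begin{theorem}[Hidalgo and Schafgans]\label{main}
Let Conditions $C1$--$C3$ and $M$ hold. If $n,T\to\infty$, at arbitrary relative rates, then
\[
(nT)^{1/2}(\tilde\beta-\beta)=(nT)^{1/2}(\hat\beta-\beta)\overset d\to\mathcal N(0,V).
\]
\end{theorem}

The theorem is immediate from the next two propositions, neither of which needs Condition $M$. All three proofs are in Appendix A. The first proposition concerns the score before the fixed effects are removed,
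\[
S=\frac1{(nT)^{1/2}}\sum_{p=1}^n\sum_{t=1}^Tx_{pt}u_{pt}.
\]

\begin{proposition}\label{score}
Let Conditions $C1$--$C3$ hold. Then $\sup_n\Vert\Var(S)-\Phi_n\Vert\to0$ as $T\to\infty$. For each $\theta\in\mathbb R^k$ there is a constant $C$ such that, for all $n\ge1$ and $T\ge2$,
\[
\left|Ee^{i\theta'S}-e^{-\theta'\Var(S)\theta/2}\right|\le C\,\frac{\log T}{T^{1/2}}.
\]
\end{proposition}

The second describes what the removal of the fixed effects changes.

\begin{proposition}\label{fe}
Let Conditions $C1$--$C3$ hold and put $R=(n/T)^{1/2}\sum_{t=1}^T\bar x_{\cdot t}\bar u_{\cdot t}$. Then, uniformly in $n$,
\begin{align*}
&\mathbf{(a)}\quad\tilde S=S-R+O_p\big(T^{-1/2}(1+\delta_n)^{1/2}\big),\qquad E\Vert R\Vert^2\le C\delta_n;\\
&\mathbf{(b)}\quad\tilde\Sigma_x=\Sigma_{x,n}-\frac1T\sum_{t=1}^T\bar x_{\cdot t}\bar x_{\cdot t}'+O_p(T^{-1/2}).
\end{align*}
Part $\mathbf{(b)}$ requires only Condition $C2$.
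\end{proposition}

\section{\textbf{THE ROLE OF THE IMPLICIT CONDITIONS}}

This section shows that the properties we have made explicit cannot be omitted. In each example $k=1$ and all innovations are independent standard normal, so that fourth cumulants vanish. For a finite set $B$ we write $\eta_t(B)=|B|^{-1/2}\sum_{\ell\in B}\eta_{\ell t}$, and similarly $\varepsilon_t(B)$. The squared loadings have bounded sums over $\ell$ and over $p$, and each example satisfies $C1$--$C3$ as printed in HS. The first two have no temporal dependence, so the two readings in Remark \ref{norm} coincide.

\begin{example}[Only $M$(ii) fails]
Split the individuals into consecutive blocks $B_m$ of size $m^2$, $m\ge1$. For $p\in B_m$ let
\[
(x_{pt},u_{pt})=
\begin{cases}
(\eta_t(B_m),\,\varepsilon_{pt}),&m\text{ odd},\\
(\eta_{pt},\,\varepsilon_t(B_m)),&m\text{ even}.
\end{cases}
\]
Then $\varphi_u(p,q)\varphi_x(p,q)=\mathbf 1(p=q)$ and $\Sigma_x=\Phi=V=1$. If $n\in B_m$, then $n$ is of exact order $m^3$, while $n^2E\bar x_{\cdot t}^2$ and $n^2E\bar u_{\cdot t}^2$ are of exact order $m^5$. So both means tend to zero, but $\delta_n$ is of exact order $n^{1/3}$. Now $\delta_n^{-1/2}R$ is a standardized sum of $T$ iid products of two independent standard normal variables. Propositions \ref{score} and \ref{fe} therefore give
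\[
(nT/\delta_n)^{1/2}(\hat\beta-\beta)\overset d\to\mathcal N(0,1).
\]
Thus $(nT)^{1/2}(\hat\beta-\beta)$ is not even bounded in probability.
\end{example}

\begin{example}[Only $M$(i) fails]
Let $B_m=\{2^m,\dots,2^{m+1}-1\}$, $m\ge0$, and let $\eta^*$ be an independent copy of $\eta$; the two can be interlaced to form one array. For $p\in B_m$ put
\[
x_{pt}=\eta_{pt}^*+\eta_t(B_m),\qquad u_{pt}=2^{-1/2}(\varepsilon_{pt}-\varepsilon_{p+1,t}).
\]
The product $\varphi_u(p,q)\varphi_x(p,q)$ is $2$ if $p=q$, $-1/2$ for neighbours in the same block, and zero otherwise. Hence $\Phi=1$, $\Sigma_x=2$ and $V=1/4$. Since $E\bar u_{\cdot t}^2=n^{-2}$, we have $\delta_n\le2/n$. Along $n=2^{m+1}-1$, however,
\[
E\bar x_{\cdot t}^2=n^{-2}\Big(n+\sum_{j=0}^m4^j\Big)\to\frac13.
\]
By Propositions \ref{score} and \ref{fe}, $\tilde\Sigma_x\overset p\to5/3$ along this sequence, and the limit law is $\mathcal N(0,9/25)$ instead of $\mathcal N(0,1/4)$.
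\end{example}

\begin{example}[Contemporaneous covariances without \eqref{env}]\label{ex3}
For odd $p$ let $(x_{pt},u_{pt})=(\eta_{pt},\varepsilon_{pt})$. Split the even individuals into consecutive blocks $B_m$ of size $m^9$, and for $p\in B_m$ let
\[
(x_{pt},u_{pt})=(-1)^{p/2}m^{-3}\sum_{j=0}^{m-1}\big(\eta_{t-j}(B_m),\,\varepsilon_{t-j}(B_m)\big).
\]
Here $c_j=d_j=(j+1)^{-3}$. Within $B_m$ the covariances at lag $h$ are $\pm m^{-6}(m-|h|)_+$, so $C3$ holds for the contemporaneous covariances. The alternating signs make $E\bar x_{\cdot t}^2$ and $\delta_n$ both $O(n^{-1})$, so $M$ holds. As $m^{-3}\sum_h(m-|h|)_+^2\to2/3$, we have $\Phi=5/6$, $\Sigma_x=1/2$ and $V=10/3$.

The even individuals contribute a term of variance $O(n^{-1/10})$ to each sum $n^{-1/2}\sum_px_{pt}u_{ps}$. If $T=o(n^{1/10})$, identity \eqref{dec} below shows that their contribution to $\tilde S$ is negligible, and that $\tilde S\overset d\to\mathcal N(0,1/2)$. By Proposition \ref{fe}(b), the limit law of the estimator has variance $2$ instead of $10/3$.
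\end{example}

\section{\textbf{CONCLUSIONS}}

We have derived the central limit theorem of HS from a bound on the spectral norm of the matrix that links the score to the innovations. Normality of the score comes from the time dimension alone and holds uniformly in $n$, which is why no relation between $n$ and $T$ is required. A growing cross-section serves only to make $\Phi_n$ and $\Sigma_{x,n}$ converge and to make the removal of the time effects harmless. The latter is not guaranteed by weak cross-sectional dependence of the products $x_{pt}u_{pt}$, and it is the purpose of Condition $M$.

\bigskip
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\begin{center}
{\large\textbf{Appendix A: PROOFS OF THE MAIN RESULTS}}
\end{center}

The results involve only the joint law of the independent arrays $\{x_{pt}\}$ and $\{u_{pt}\}$, so we may take $\{\eta_{\ell t}\}$ independent of $\{\varepsilon_{\ell t}\}$. In proving the propositions we replace $x_{pt}$ by $\theta'x_{pt}$, for a fixed $\theta$ on which $C$ may depend, and so treat $x_{pt}$ as a scalar. Nothing is lost, since vectors and symmetric matrices are recovered linearly from finitely many values of their linear and quadratic forms.

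Put $z_{ts}=n^{-1/2}\sum_px_{pt}u_{ps}$, so that $S=T^{-1/2}\sum_tz_{tt}$. By independence, the array $z_{ts}$ has mean zero and covariances
\[
r_n(h,l)=E(z_{t+h,s+l}\,z_{ts})=\frac1n\sum_{p,q=1}^nE(x_{ph}x_{q0})E(u_{pl}u_{q0}).
\]
By \eqref{c3} and \eqref{env},
\begin{equation}\label{r}
|r_n(h,l)|\le C\rho(h)\rho(l).
\end{equation}
This is the only place where \eqref{c3} is used.

\subsection*{PROOF OF THEOREM \ref{main}}
Proposition \ref{score}, the convergence $\Phi_n\to\Phi$ and L\'evy's continuity theorem give $S\overset d\to\mathcal N(0,\Phi)$. Proposition \ref{fe}, Condition $M$ and Markov's inequality give $\tilde S-S=o_p(1)$ and $\tilde\Sigma_x\overset p\to\Sigma_x>0$. Now apply Slutsky's theorem to \eqref{est}.\hfill$\square$

\subsection*{PROOF OF PROPOSITION \ref{score}}
We have $ES^2=\sum_{|h|<T}(1-|h|/T)\,r_n(h,h)$ and $\Phi_n=\sum_hr_n(h,h)$. By \eqref{r} and dominated convergence,
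\[
\sup_n|ES^2-\Phi_n|\le C\sum_h\min(1,|h|/T)\,\rho(h)^2\to0,
\]
which is the first claim.

For the second, stack the innovations of date $t$ into columns $\eta_t$ and $\varepsilon_t$, and those of all dates into $\eta$ and $\varepsilon$. Conditions $C1$ and $C2$ allow us to write
\[
x_{pt}=\sum_{j\ge0}g_{pj}'\eta_{t-j}=X_{pt}'\eta,\qquad
u_{pt}=\sum_{j\ge0}f_{pj}'\varepsilon_{t-j}=U_{pt}'\varepsilon,
\]
with nonrandom coefficients satisfying $\sum_j(\Vert g_{pj}\Vert+\Vert f_{pj}\Vert)<\infty$. Hence
\[
S=\eta'A\varepsilon,\qquad A=(nT)^{-1/2}\sum_{p,t}X_{pt}U_{pt}',\qquad\Vert A\Vert^2=ES^2\le C.
\]
By Lemma \ref{bil}, it is enough to prove that
\begin{equation}\label{key}
\spn A\le CT^{-1/2}\log T.
\end{equation}

Define the transfer functions $G_p(\lambda)=\sum_jg_{pj}e^{-ij\lambda}$ and $F_p(\mu)=\sum_jf_{pj}e^{-ij\mu}$, and the matrix
\[
H(\lambda,\mu)=n^{-1/2}\sum_{p=1}^nG_p(\lambda)F_p(\mu)'.
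\]
Multiplying out the series gives $G_p(\lambda)'\overline{G_q(\lambda)}=\sum_hE(x_{ph}x_{q0})e^{-ih\lambda}$, and similarly for $F$ and $u$. So, by \eqref{r},
\begin{equation}\label{H}
\begin{split}
\Vert H(\lambda,\mu)\Vert^2&=\frac1n\sum_{p,q=1}^n\big(G_p(\lambda)'\overline{G_q(\lambda)}\big)\big(F_p(\mu)'\overline{F_q(\mu)}\big)\\
&=\sum_{h,l}r_n(h,l)e^{-i(h\lambda+l\mu)}\le C.
\end{split}
\end{equation}

Let $v=(v_s)$ and $w=(w_s)$ be finitely supported real unit vectors, partitioned by date like $\eta$ and $\varepsilon$. Put $\hat v(\lambda)=\sum_sv_se^{-is\lambda}$ and define $\hat w$ in the same way. With all integrals over $[-\pi,\pi]$, we have $\int\Vert\hat v\Vert^2=\int\Vert\hat w\Vert^2=2\pi$ and
\[
v'X_{pt}=\sum_{j\ge0}v_{t-j}'g_{pj}=\frac1{2\pi}\int e^{it\lambda}\,\hat v(\lambda)'G_p(\lambda)\,d\lambda.
\]
Multiply this by the corresponding formula for $U_{pt}'w$ and sum over $p$ and $t$. With $D_T(\lambda)=\sum_{t=1}^Te^{it\lambda}$, the result is
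\[
v'Aw=\frac1{4\pi^2T^{1/2}}\iint D_T(\lambda+\mu)\,\hat v(\lambda)'H(\lambda,\mu)\hat w(\mu)\,d\lambda\,d\mu.
\]
By \eqref{H}, the integrand is at most $C|D_T(\lambda+\mu)|\big(\Vert\hat v(\lambda)\Vert^2+\Vert\hat w(\mu)\Vert^2\big)$ in modulus. Since $D_T$ is $2\pi$-periodic and $|D_T(\lambda)|\le\min(T,\pi/|\lambda|)$ on $[-\pi,\pi]$,
\[
|v'Aw|\le CT^{-1/2}\int|D_T(\lambda)|\,d\lambda\le CT^{-1/2}\log T.
\]
Taking the supremum over $v$ and $w$ proves \eqref{key}.\hfill$\square$

\subsection*{PROOF OF PROPOSITION \ref{fe}}
Both parts start from the analysis of variance identity
\begin{equation}\label{anova}
\sum_{p,t}\tilde x_{pt}\tilde u_{pt}=\sum_{p,t}x_{pt}u_{pt}-n\sum_t\bar x_{\cdot t}\bar u_{\cdot t}-T\sum_p\bar x_{p\cdot}\bar u_{p\cdot}+nT\,\bar x_{\cdot\cdot}\bar u_{\cdot\cdot}.
\end{equation}

For part (a), put $\zeta_{ts}=n^{1/2}\bar x_{\cdot t}\bar u_{\cdot s}$, so that $R=T^{-1/2}\sum_t\zeta_{tt}$. Dividing \eqref{anova} by $(nT)^{1/2}$ gives
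\begin{equation}\label{dec}
\tilde S=S-R-T^{-3/2}\sum_{t,s=1}^Tz_{ts}+T^{-3/2}\sum_{t,s=1}^T\zeta_{ts}.
\end{equation}
The arrays $z_{ts}$ and $\zeta_{ts}$ are stationary in $(t,s)$ with mean zero. Their absolute covariances, summed over all lags $(h,l)$, are at most $C$ and $C\delta_n$, by \eqref{r} and by the definition of $\delta_n$ respectively. A sum of $N$ distinct entries therefore has second moment at most $CN$ for the first array and $CN\delta_n$ for the second. Taking $N=T$ gives $ER^2\le C\delta_n$. Taking $N=T^2$ shows that the last two terms of \eqref{dec} have second moments at most $C/T$ and $C\delta_n/T$.

For part (b), \eqref{anova} with $x$ in place of $u$ gives
\[
\tilde\Sigma_x=\frac1n\sum_p\Big(\frac1T\sum_tx_{pt}^2\Big)-\frac1T\sum_t\bar x_{\cdot t}^2-\Big(\frac1n\sum_p\bar x_{p\cdot}^2-\bar x_{\cdot\cdot}^2\Big).
\]
By Condition $C2$, $\sum_h|E(x_{ph}x_{p0})|\le C(\sum_jc_j)^2$ for all $p$. Hence the last bracket, which is nonnegative, has expectation at most $C/T$. Lemma \ref{quad}, applied to the matrix with rows $X_{p1}',\dots,X_{pT}'$, gives
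\[
\Var\Big(\frac1T\sum_tx_{pt}^2\Big)\le\frac C{T^2}\sum_{t,s=1}^T\{E(x_{pt}x_{ps})\}^2\le\frac CT
\]
uniformly in $p$. By Minkowski's inequality the same bound holds for the average over $p$, whose mean is $\Sigma_{x,n}$.\hfill$\square$

\bigskip
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{B.\arabic{lemma}}\setcounter{lemma}{0}
\begin{center}
{\large\textbf{Appendix B: LEMMAS}}
\end{center}

Here $\eta$ and $\varepsilon$ are the independent stacked innovations of Appendix A, with their iid components relabelled $\eta_{(1)},\eta_{(2)},\dots$ and $\varepsilon_{(1)},\varepsilon_{(2)},\dots$. Matrices are real, nonrandom and of finite Euclidean norm. For matrices with finitely many nonzero entries, $E\Vert B\eta\Vert^2=\Vert B\Vert^2$ and $E(\eta'A\varepsilon)^2=\Vert A\Vert^2$. In general $B\eta$ and $\eta'A\varepsilon$ are defined as mean square limits, and these identities persist. The constants below depend only on the fourth moments of the innovations.

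The first lemma is the usual variance bound for a quadratic form; compare Whittle (1960) and Giraitis and Koul (2013, Proposition 2.1).

\begin{lemma}\label{quad}
$\Var(\Vert B\eta\Vert^2)\le C\Vert BB'\Vert^2$.
\end{lemma}

\begin{proof}
Suppose first that $B$ has finitely many nonzero entries, and partition $Q=B'B$ into blocks $Q_{jm}$ conformably with $\eta$. Then
\[
\Vert B\eta\Vert^2-\Vert B\Vert^2=\sum_j\big(\eta_{(j)}'Q_{jj}\eta_{(j)}-\tr Q_{jj}\big)+2\sum_{j<m}\eta_{(j)}'Q_{jm}\eta_{(m)}.
\]
The summands are uncorrelated, because the $\eta_{(j)}$ are independent with mean zero. So the variance is at most
\[
E\Vert\eta_{(1)}\Vert^4\sum_j\Vert Q_{jj}\Vert^2+4\sum_{j<m}\Vert Q_{jm}\Vert^2\le C\Vert Q\Vert^2=C\Vert BB'\Vert^2.
\]
For general $B$, approximate it in Euclidean norm by such matrices and apply Fatou's lemma along an almost surely convergent subsequence.
\end{proof}

The second lemma is a bilinear version of the criterion discussed in the introduction.

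\begin{lemma}\label{bil}
$\big|Ee^{i\eta'A\varepsilon}-e^{-\Vert A\Vert^2/2}\big|\le C\spn A\big(\Vert A\Vert+\Vert A\Vert^2\big)$.
\end{lemma}

\begin{proof}
Both sides are continuous in $A$ for the Euclidean norm, so we may assume that $A$ has finitely many nonzero entries. Let $W=(W_j)=A'\eta$ and let $\psi$ be the characteristic function of $\varepsilon_{(1)}$. Then $E(e^{i\eta'A\varepsilon}\mid\eta)=\prod_j\psi(W_j)$. Taylor's theorem gives $|\psi(s)-e^{-s^2/2}|\le C|s|^3$ for all real $s$. As all factors have modulus at most one,
\[
\Big|\prod_j\psi(W_j)-e^{-\Vert W\Vert^2/2}\Big|\le C\sum_j|W_j|^3.
\]
Since $E\Vert W\Vert^2=\Vert A\Vert^2$ and $s\mapsto e^{-s/2}$ is $1$-Lipschitz on $[0,\infty)$, it follows that
\begin{equation}\label{two}
\big|Ee^{i\eta'A\varepsilon}-e^{-\Vert A\Vert^2/2}\big|\le C\sum_jE|W_j|^3+\{\Var(\Vert W\Vert^2)\}^{1/2}.
\end{equation}
Let $A_j$ be the $j$th column of $A$. Lemma \ref{quad} with $B=A_j'$ gives $EW_j^4\le C\Vert A_j\Vert^4$, whence
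\[
\sum_jE|W_j|^3\le C\sum_j\Vert A_j\Vert^3\le C\spn A\Vert A\Vert^2.
\]
Lemma \ref{quad} with $B=A'$ bounds the last term of \eqref{two} by $C\Vert A'A\Vert\le C\spn A\Vert A\Vert$.
\end{proof}

\end{document}
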